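# The Amortized Sample Complexity of Exact Bayesian Incentive Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Maheshwari, Weinberg, and Xue [MWX26] show that polynomially many samples suffice to run one exactly Bayesian Incentive Compatible (BIC), nearly revenue-optimal auction with independent items. Their incentive guarantee averages over samples that the bidders do not see. We ask how often those samples can be reused.

A seller runs $T$ auctions, each with new bidders drawn from the same prior. Bids and allocations are published, and each auction must be individually rational and exactly BIC given what has been published. We prove that, for small $\lambda$, coming within $\lambda$ per bidder of the optimal revenue requires $\Omega(T/\lambda)$ samples. This holds for two additive bidders and two independent items, even if the seller already knows the prior to within an arbitrarily small positive total variation distance.

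The rate is optimal. For $n$ independent bidders with Lipschitz valuations in $[0,1]$ over $m$ items and a known downward-closed outcome space, $O(T/\lambda)+(nm/\lambda)^{O(m)}$ samples suffice. With independent items, $O(mT/\lambda)+\mathrm{poly}(n,m,1/\lambda)$ samples also suffice. These sellers are not computationally efficient.

## 1 Introduction

A seller usually learns an auction in order to run it many times. For dominant-strategy auctions, and for the approximately BIC auctions of Gonczarowski and Weinberg [GW18], the samples are a one-time cost. The learned auction can be announced and then used indefinitely.

**Exact BIC from Hidden Samples.** The main open problem of [GW18] was to remove the incentive error while keeping the sample complexity polynomial. [MWX26] solve it for independent items and downward-closed outcome spaces. From $\mathrm{poly}(n,m,1/\varepsilon)$ samples, they turn any $\varepsilon$-BIC mechanism into an exactly BIC one and lose $O(n\sqrt\varepsilon)$ revenue.

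The samples in this transformation are part of the mechanism's internal randomness. Truthful bidding is optimal for a bidder who regards them as fresh draws from the prior. A bidder who has watched earlier auctions run on the same samples has different beliefs, and the guarantee does not cover her. The seller can restore the guarantee by resampling before every auction, which multiplies the sample complexity by the number $T$ of auctions. We ask whether a better transformation could avoid this factor.

**Key Conceptual Challenge.** Reuse looks plausible for two reasons. Each auction gives the seller a new draw from the prior, namely the bids. Also, a seller who knows the prior very accurately needs hidden samples only for occasional corrections, which might be expected to reveal little. A lower bound must handle sellers who use past bids, add noise, sample adaptively, and give up on incentives after some histories.

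### 1.1 Main Result 1: Every Exactly BIC Auction Consumes Samples

Suppose that bids and allocations are published after each round. Call a round *good* if, conditional on the published history, its auction is individually rational, exactly BIC, and within $n\lambda$ of the optimal revenue.

**Main Result 1** (Informal, see Theorem 4.4). For every even $n$ and all sufficiently small $\lambda$, there is a family of priors for $n$ additive bidders and $n$ independent items with the following property. For every seller and almost every prior in the family,
$$\mathbb E[\text{number of samples}]\ \ge\ \Omega(1/\lambda)\cdot\mathbb E[\text{number of good rounds}].$$
The family can have arbitrarily small diameter in total variation distance.

Nothing is required of the rounds that are not good. So on these priors, a seller who trains once on $N$ samples gets only $O(\lambda N)$ good rounds in expectation, however long she continues.

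The bound also applies to $\varepsilon$-BIC-to-BIC transformations, because a single mechanism is $\varepsilon$-BIC for the whole family. Maintaining the guarantee of [MWX26] over $T$ public auctions requires $\Omega(T/\sqrt\varepsilon)$ samples.

### 1.2 Main Result 2: A Matching Rate

**Main Result 2** (Informal, see Theorem 5.5). Consider independent bidders with Lipschitz valuations in $[0,1]$ and a known downward-closed outcome space. A seller can make every round individually rational and exactly BIC with probability one, with expected revenue loss $O(n\lambda)$ per round, using

- $O(T/\lambda)+(nm/\lambda)^{O(m)}$ samples, even if the items are correlated, or
- $O(mT/\lambda)+\mathrm{poly}(n,m,1/\lambda)$ samples, if the items are independent.

The worst-case long-run cost of an exactly BIC auction is therefore $\Theta(1/\lambda)$ samples, with absolute constants on both sides. At the revenue loss $O(n\sqrt\varepsilon)$ of [MWX26], our second seller uses $O(m/\sqrt\varepsilon)$ samples per additional auction. Rerunning their transformation, with its unoptimized parameters, uses order $m^{15}n^9/\varepsilon^{15}$.

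**Remark: Scope.** The lower bound concerns exact BIC, and it needs bids as well as allocations to be public. Our sellers optimize over the outcome space, so they are neither black-box nor computationally efficient. We do not know whether the rate $O(1/\lambda)$ can be combined with a polynomial additive term.

### 1.3 Related Work

**Exact BIC from samples.** The transformations of [HKM11, DW12, RW15, DHKN17, COVZ19, MWX26] concern a single auction. Our upper bound uses their surrogates, payment discount, and entropy regularization. From [MWX26] it also takes two ideas: discarding rare types, and responding to one bidder's failure by cancelling the *other* bidders' allocations. Hartline and Taggart [HT16] distinguish samples used to design a mechanism from samples used while running it. To our knowledge, no earlier work bounds how often the second kind can be reused.

**Robustness and leakage.** Yao [Yao17] separates BIC from dominant-strategy revenue. That does not give our bound, since our seller needs incentives only for a tiny set of priors and may use hidden samples. Jehiel, Meyer-ter-Vehn, and Moldovanu [JMM12] prove an impossibility for interdependent values when incentives must hold on a neighborhood of beliefs. Our perturbation of the classical integrability condition (see [JMS99]) is in their spirit. Doval and Smolin [DS25] study agents who learn a designer's hidden state by repeatedly using a mechanism. Our question is how fast hidden information must be replenished.

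**Bernoulli factories.** Huber [Hub16] shows that a linear Bernoulli factory with slack $\lambda$ costs order $1/\lambda$ coin flips. Cramér–Rao arguments for factories appear in [Hub17, Men19]. Those bounds concern a prescribed output distribution, whereas we must show that every good auction is forced to be sensitive to the prior. The random walks in our upper bound adapt those of [Hub16, Hub17].

### 1.4 Roadmap

Section 2 defines the model, and Section 3 explains the ideas. Sections 4 and 5 give the lower and upper bounds. Their lemmas are proved in Appendices A and B.

## 2 Preliminaries

**Mechanism design model.** There are $n$ bidders with independent types $t_k\sim D_k$ in $[0,1]^m$, and $D=\times_kD_k$. Utilities are quasi-linear. Bidder $k$ has value $v_k(t_k,o)\in[0,1]$ for outcome $o$, and this value is $1$-Lipschitz in each coordinate of $t_k$. The outcome space is *downward-closed*: any component $o_k$ of an outcome can be replaced by $\perp$, which gives bidder $k$ value zero and leaves the other bidders' values unchanged.

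**Incentives.** A mechanism is *$\varepsilon$-BIC* if no type gains more than $\varepsilon$ in interim utility by misreporting. It is *$\varepsilon$-IR* if every type's truthful interim utility is at least $-\varepsilon$. We write BIC and IR when $\varepsilon=0$. Let $\mathrm{OPT}_\varepsilon(D)$ be the supremum of the revenue $\mathrm{Rev}(\mathcal M;D)$ over IR, $\varepsilon$-BIC mechanisms.

In this benchmark and in the lower bound, the constraints are imposed only on the support of the prior. The mechanisms in our upper bound satisfy them for all types.

### 2.1 Problem Statement

The seller knows the outcome space and the valuation functions, and has sample access to $D$. In each of $T$ rounds, new bidders arrive with types drawn from $D$ and submit bids. The seller then chooses an outcome and payments. The bidders know $D$ and the seller's algorithm.

The seller may draw private samples at any time, including after seeing bids. We assume only that she finishes each round with probability one. Let $N$ be the total number of samples she draws, not counting bids.

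After each round, the bids and the outcome are published. The seller may also publish any message before the first round and after each round, for example the payments. The *history* is everything published so far.

**Definition 2.1 (Posterior mechanism).** Fix $D$ and a history $h$ generated by truthful bidding. The *posterior mechanism* at $h$ maps each bid profile for the next round to the conditional distribution, given $h$, of the resulting outcome and payments.

This is the mechanism that the next bidders face. We call a round IR or BIC if its posterior mechanism is. For $T=1$ and no initial message, this is the incentive guarantee of [MWX26].

## 3 Technical Challenges and Overview

### 3.1 Why Samples Are Consumed

For an additive bidder, exact BIC forces the interim allocation rule to be a gradient. In our instance, bidder 1 is best served by a bundle containing item 2 and, whenever bidder 2 does not want it, item 1. Let $q$ be the probability that item 1 is available. Neither of the two ex-post allocation rules is a gradient, and their average is a gradient only when it is taken with the right weight $q$. So if $q$ changes by $\Delta$, the posterior mechanism must change by $\Omega(\Delta)$.

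Near-optimality forces the same mechanism to stay within $O(\lambda)$ of a fixed deterministic rule. The change must therefore occur on events of probability $O(\lambda)$. Moving such a probability by $\Delta$ creates Kullback–Leibler divergence $\Omega(\Delta^2/\lambda)$. In this sense, rarer corrections reveal more.

Each sample supplies only $O(\Delta^2)$ divergence, and the chain rule adds the divergences over rounds. Published bids contribute equally to both sides of this comparison, so they do not help the seller.

### 3.2 Consuming No More Than Necessary

For the upper bound, each bidder's surrogate must follow a known distribution exactly, as seen by her opponents. We convert samples into stacks of hidden coins, one stack for each discretized type. The bias of a stack is the ratio between that type's true and estimated probabilities, up to a known factor.

Two coupled random walks read $O(1/\lambda)$ coins in expectation and correct the estimation error exactly. Coins are never reread, so past auctions reveal nothing about the remaining coins. Each stack is both filled and read in proportion to the probability of its type. This is why the rate does not depend on the number of types.

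## 4 Lower Bound

### 4.1 Model and Notation

Fix $\gamma=1/200$. Let $F$ be uniform on $\{1,2\}$ with probability $1-\gamma$, and uniform on $[1,2]$ otherwise. The atoms of $F$ come from a bundling example in [HN17]. For $q\in[1/2,2/3]$, define a prior $D^q$ for two additive bidders and two items:

- Bidder 1 draws $t=(t_1,t_2)\sim F\times F$ and values the items at $2t_1$ and $t_2$.
- Bidder 2 values item 2 at $0$. Her value $\omega$ for item 1 is $0$ with probability $q$, and $8$ otherwise.

Let $Q=[1,2]^2$, $B=\{t\in Q:t_1+t_2\ge3\}$, and $\theta=2q-1$.

**The reference mechanism.** In $\mathcal M^\circ$, bidder 2 receives item 1 and pays $8$ if $\omega=8$. If $t\in B$, bidder 1 pays $3$, receives item 2, and also receives item 1 if $\omega=0$. Otherwise she receives and pays nothing.

Buying gives bidder 1 interim utility $t_1+t_2-3+\theta t_1$. Hence $\mathcal M^\circ$ is IR and $2\theta$-BIC. Letting her buy whenever this utility is nonnegative gives a BIC mechanism with at least as much revenue. Thus $\mathrm{OPT}_0(D^q)\ge\mathrm{Rev}(\mathcal M^\circ;D^q)$.

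**Allocation rules.** Given an allocation rule, let $x^\omega_\ell(t)$ be the probability that bidder 1 receives item $\ell$ at bids $(t,\omega)$. Write $x^\circ$ for these probabilities under $\mathcal M^\circ$. Define
$$\|x\|=\sum_{\omega,\ell}\int_Q|x^\omega_\ell|,\qquad \mathrm{Curl}(x^\omega)=\int_Q\big(2x_1^\omega\,\partial_2\varphi-x_2^\omega\,\partial_1\varphi\big),$$
where $\varphi(t)=(t_1-1)(2-t_1)(t_2-1)(2-t_2)$. The rule is *$q$-balanced* if
$$q\,\mathrm{Curl}(x^0)+(1-q)\,\mathrm{Curl}(x^8)=0.$$
It is *$(q,\delta)$-pinned* if it is $q$-balanced and $\|x-x^\circ\|\le\delta$.

### 4.2 Main Lemmas

The first lemma says that near-optimal BIC mechanisms are pinned.

**Lemma 4.1 (Rigidity).** *If $\mathcal M$ is IR and BIC for $D^q$, then its allocation rule is $q$-balanced and*
$$\mathrm{Rev}(\mathcal M;D^q)\le\mathrm{Rev}(\mathcal M^\circ;D^q)+2\theta-\frac{\gamma^2}{3}\|x-x^\circ\|.$$

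The second says that rules pinned at different values of $q$ can be told apart.

**Lemma 4.2 (Leakage).** *Let $0<\delta\le1/15$ and $q,q'\in[1/2,2/3]$. If the allocation rule $\mathcal A$ is $(q,\delta)$-pinned and $\mathcal A'$ is $(q',\delta)$-pinned, then*
$$\mathbb E_{b\sim D^q}\big[\mathrm{KL}(\mathcal A(b)\,\|\,\mathcal A'(b))\big]\ge\frac{\gamma^2(q-q')^2}{5400\,\delta}.$$

The third charges this divergence to the samples.

**Lemma 4.3 (Sample accounting).** *Let $0<\delta\le1/15$ and $0<\rho\le1/6$. For every seller and almost every $q\in[1/2,1/2+\rho]$, under the prior $D^q$,*
$$\mathbb E[N]\ge\frac{\gamma^2}{27000\,\delta}\cdot\mathbb E[\text{number of rounds whose posterior allocation rule is $(q,\delta)$-pinned}].$$

### 4.3 Main Result

For even $n$ and $\mathbf q=(q_1,\dots,q_{n/2})$, let $D^{\mathbf q}$ consist of independent copies $D^{q_1},\dots,D^{q_{n/2}}$. Each pair of bidders values only its own two items, and $\mathcal M^\circ$ runs separately on each pair.

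We now divide all values and payments by $8$. The instance then fits Section 2, since each valuation is a weighted sum of parameters in $[0,1]$ with total weight one.

A round is *$\lambda$-good* if its posterior mechanism is IR, is BIC, and has revenue at least $\mathrm{Rev}(\mathcal M^\circ;D^{\mathbf q})-n\lambda$. This includes every IR and BIC round within $n\lambda$ of $\mathrm{OPT}_0(D^{\mathbf q})$.

**Theorem 4.4 (Main Result: Lower Bound).** *There are absolute constants $c,\lambda_0>0$ such that the following holds for all even $n$, all $0<\rho\le\lambda\le\lambda_0$, all $T$, and every seller. For Lebesgue-almost every $\mathbf q\in[1/2,1/2+\rho]^{n/2}$, under the prior $D^{\mathbf q}$,*
$$\mathbb E[N]\ge\frac c\lambda\cdot\mathbb E[\text{number of $\lambda$-good rounds}].$$

*Proof.* Fix a pair $j$ and the parameters of the other pairs. The seller induces a two-bidder seller for pair $j$, who simulates the other pairs. This seller publishes their bids and the full allocation as part of her message. Her history is the original history, and her posterior mechanism is the original one averaged over the other pairs' current bids. Let $x_j$ denote its allocation probabilities.

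In a $\lambda$-good round, all the induced mechanisms are IR and BIC. In unscaled units, their average revenue loss relative to $\mathcal M^\circ$ is at most $16\lambda$, and $2\theta_j\le4\lambda$. By Lemma 4.1, the average of $\|x_j-x^\circ\|$ is at most $60\lambda/\gamma^2$. So at least half of the pairs are $(q_j,\delta)$-pinned, where $\delta=120\lambda/\gamma^2$.

Take $\lambda_0=\gamma^2/1800$, so that $\delta\le1/15$. By Fubini's theorem, for almost every $\mathbf q$ the conclusion of Lemma 4.3 holds for all pairs. Averaging it over the pairs gives the theorem with $c=\gamma^4/(240\cdot27000)$. ∎

**Corollary 4.5.** *Let $0<\rho\le\lambda\le\lambda_0/3$. Suppose that, on each prior of this family, a seller's rounds are almost surely IR and BIC, and her expected revenue averaged over rounds is at least $\mathrm{Rev}(\mathcal M^\circ;D^{\mathbf q})-n\lambda$. Then $\mathbb E[N]\ge cT/(6\lambda)$ for almost every $\mathbf q$.*

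*Proof.* By Lemma 4.1, a round's revenue loss plus $n\lambda/4$ is nonnegative. For a uniformly random round, its mean is at most $5n\lambda/4$. By Markov's inequality, that round is $3\lambda$-good with probability at least $1/2$. Apply Theorem 4.4. ∎

With $\rho=\varepsilon$, the mechanism $\mathcal M^\circ$ is IR and $\varepsilon$-BIC for the whole family. Taking $\lambda=\Theta(\sqrt\varepsilon)$ gives the $\Omega(T/\sqrt\varepsilon)$ bound for transformations, for all sufficiently small $\varepsilon$.

## 5 Upper Bound

### 5.1 Model and Notation

We prove both upper bounds together. Suppose that the items are split into $d$ known blocks of size at most $m_0$, and that each $D_k$ is a product across blocks. Correlated items correspond to $(d,m_0)=(1,m)$, and independent items to $(m,1)$.

For $0<\lambda\le1/4$, set
$$K=\big\lceil(4m^2n/\lambda^3)^2\big\rceil,\quad A=K^{m_0},\quad\kappa=\frac\lambda d,\quad\Gamma=e^{2\kappa},\quad\zeta=\frac{\lambda^2}{nd},\quad\chi=\frac{\kappa\zeta}{2A}.$$
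Note that $\Gamma\le1+3\kappa<2$. Let $[t]$ round each coordinate of $t$ down to the grid $\{0,1/K,\dots,(K-1)/K\}$. Let $\mu_{kj}$ be the law of block $j$ of $[t_k]$. This block takes at most $A$ values.

**Estimating the prior.** The seller draws $N_0=\lceil\ln(2ndA/\lambda)/(2\chi^2)\rceil$ samples. For each $(k,j)$, she deletes the values with empirical frequency below $\chi/\kappa$, which have total empirical mass at most $\zeta/2$. She renormalizes to obtain $\nu_{kj}$. Put $\nu_k=\times_j\nu_{kj}$ and $\nu=\times_k\nu_k$, and let $\mathcal S_k$ be the support of $\nu_k$.

Call $\nu$ *accurate* if, for all $k$ and $j$,
$$\mathrm{TV}(\mu_{kj},\nu_{kj})\le\zeta\quad\text{and}\quad\mu_{kj}(z)\le(1+\kappa)\nu_{kj}(z)\ \text{ whenever }\nu_{kj}(z)>0.$$
Both conditions hold if every empirical frequency is within $\chi$ of its mean. By Hoeffding's inequality, $\nu$ is accurate with probability at least $1-\lambda$. Only the revenue guarantee will depend on accuracy.

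### 5.2 Subroutines

**Menus.** Each bidder buys a lottery over surrogates in $\mathcal S_k$ and the null option.

**Lemma 5.1 (Menus).** *From $\nu$, the seller can construct an allocation rule $\hat{\mathcal A}$ on $\times_k\mathcal S_k$, full-support distributions $\sigma_k(\cdot\mid t)$ on $\mathcal S_k\cup\{\perp\}$, and prices $P_k(t)\in[-3,1]$ with the following properties. Write*
$$\mathrm{val}_k(t,s)=\mathbb E_{s_{-k}\sim\nu_{-k}}\big[v_k(t,\hat{\mathcal A}(s,s_{-k}))\big],\qquad\mathrm{dem}_k(s)=\mathbb E_{z\sim\nu_k}[\sigma_k(s\mid z)].$$

*(a) For every $t$, the utility $\sum_{s\in\mathcal S_k}\sigma_k(s\mid b)\mathrm{val}_k(t,s)-P_k(b)$ is maximized at $b=t$, where it is nonnegative.*

*(b) $\mathrm{dem}_k(s)\le\nu_k(s)$ for all $s\in\mathcal S_k$.*

*(c) $\sigma_k(a\mid t)\ge(1-\lambda/n)\,\sigma_k(a\mid[t])$ for all $t$ and all $a\in\mathcal S_k\cup\{\perp\}$.*

*(d) If $\nu$ is accurate, then $\sum_k\mathbb E_{t\sim D_k}[P_k(t)]\ge\mathrm{OPT}_{\lambda^2}(D)-O(n\lambda)$.*

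**Stacks of coins.** Set
$$R=\lceil128n/\kappa^2\rceil,\quad J=\lceil3\ln(n/\kappa)\rceil,\quad W=JR,\quad N_1=\Big\lceil\frac{1536\,T}{\kappa}\Big\rceil+\Big\lceil\frac{156\,ndAW}{\chi\lambda}\Big\rceil.$$
The seller draws $N_1$ more samples. For each sample and each $(k,j)$, she flips a private coin that lands heads with probability $1/(1+\Gamma)$. On heads, she lets $z$ be the rounded block $(k,j)$ of the sample. On tails, she draws $z\sim\nu_{kj}$. If $\nu_{kj}(z)>0$, she puts the coin on stack $(k,j,z)$.

Conditional on $\nu$ and the stack heights, the coins are independent. Those on stack $(k,j,z)$ have heads-to-tails odds
$$r_z=\frac{\mu_{kj}(z)}{\Gamma\,\nu_{kj}(z)}.$$
If $\nu$ is accurate, then $r_z\le e^{-\kappa}$ for every stack.

**Lemma 5.2 (Paired tests).** *There are randomized tests* Accept *and* Mirror *that each read at most $R$ independent coins of unknown odds $r\ge0$. Their success probabilities $\mathrm{acc}(r)$ and $\mathrm{mir}(r)$ satisfy*
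$$\mathrm{mir}(r)=r\cdot\mathrm{acc}(r)\qquad\text{for every }r.$$
*If $r\le e^{-\kappa}$, then each test reads at most $128/\kappa$ coins in expectation, and $\mathrm{acc}(r)\ge1-\kappa/n$.*

### 5.3 Main Algorithms

Every test reads the next unread coins of its stack.

> **Algorithm 1: Correct, for block $(k,j)$ with rounded report $z^*$**
>
> Repeat at most $J$ times:
>
> 1. With probability $1/(1+\Gamma)$, *keep* the report and return $z^*$. The returned flag is True if $\nu_{kj}(z^*)>0$ and Accept succeeds on stack $(k,j,z^*)$. Otherwise it is False.
> 2. If the report was not kept, draw $z\sim\nu_{kj}$ and run Mirror on stack $(k,j,z)$. If Mirror fails, return $z$ with flag True.
>
> If no iteration returns, return $z^*$ with flag False. In this case the report does not count as kept.

> **Algorithm 2: One round, with bids $b_1,\dots,b_n$**
>
> 1. If some stack has fewer than $W$ unread coins, *stop*: allocate nothing and charge nothing.
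> 2. For each $k$, run Correct on every block of $[b_k]$, obtaining a grid point $z_k$. Bidder $k$ is *active* if all her blocks were kept. Set $\tilde b_k=b_k$ if she is active, and $\tilde b_k=z_k$ otherwise.
> 3. Draw $a_k\sim\sigma_k(\cdot\mid\tilde b_k)$. Flip a new coin with heads probability $(1-\lambda/n)\,\sigma_k(a_k\mid z_k)/\sigma_k(a_k\mid\tilde b_k)$. Set $\mathrm{Flag}_k$ to True exactly when this coin lands heads and all of her block flags are True.
> 4. If $a_k\ne\perp$, set $s_k=a_k$. Otherwise draw $s_k$ with probability proportional to $\nu_k-\mathrm{dem}_k$. Then draw $o\sim\hat{\mathcal A}(s_1,\dots,s_n)$.
> 5. If bidder $k$ is active and $\mathrm{Flag}_{k'}$ is True for all $k'\ne k$, charge her $P_k(b_k)$, and give her $o_k$ if $a_k\ne\perp$. All remaining allocations are $\perp$, and all remaining payments are zero.

Step 3 is well defined by Lemma 5.1(c), since $[\tilde b_k]=z_k$. Step 4 is well defined by Lemma 5.1(b) and because $\sigma_k(\perp\mid\cdot)>0$.

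Let $\mathcal F_\tau$ consist of $\nu$, the initial stack heights, and everything that happened in the rounds before $\tau$, including the coins read. Whether a coin is read never depends on unread coins. So, given $\mathcal F_\tau$, the unread coins remain independent with odds $r_z$.

**Lemma 5.3 (Stationarity).** *Condition on $\mathcal F_\tau$, and suppose that round $\tau$ does not stop. The probability that* Correct *keeps a report does not depend on the report. If $z^*\sim\mu_{kj}$, there is a number $c_{kj}$ such that*
$$\Pr[\text{Correct returns $z$ with flag True}]=c_{kj}\,\nu_{kj}(z)\qquad\text{for all }z.$$
*If in addition $\nu$ is accurate, the flag is False with probability at most $3\kappa/n$, and the report is kept with probability at least $1-6\kappa$.*

**Lemma 5.4 (The stacks last).** *Given an accurate $\nu$ and truthful bidding, the probability that any of the $T$ rounds stops is at most $\lambda$.*

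### 5.4 Main Result

**Theorem 5.5 (Main Result: Upper Bound).** *In the model of Sections 2 and 5.1, the seller above draws*
$$N_0+N_1=O(dT/\lambda)+(nm/\lambda)^{O(m_0)}$$
*samples, all before the first round. With probability one, every round is IR and exactly BIC. Every round has expected revenue at least $\mathrm{OPT}_{\lambda^2}(D)-O(n\lambda)$.*

*Proof.* The sample bound follows from the parameter choices.

**Incentives.** Condition on $\mathcal F_\tau$. A round that stops is IR and BIC, so suppose that it does not stop.

Let bidder $k$ bid truthfully. By Lemma 5.3 and independence across blocks, the probability that $z_k=z$ and all her block flags are True is $\nu_k(z)\prod_jc_{kj}$. Given her bid and the results of Step 2, Step 3 selects $a$ and flips heads with probability $(1-\lambda/n)\sigma_k(a\mid z_k)$. Step 4 supplies the mass $\nu_k-\mathrm{dem}_k$. Hence
$$\Pr[\mathrm{Flag}_k=\text{True},\ s_k=s]=c_k\,\nu_k(s),\qquad c_k=(1-\lambda/n)\prod_jc_{kj}.$$

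The pairs $(\mathrm{Flag}_k,s_k)$ are independent across bidders. Therefore, against truthful opponents, bidder $k$ with type $t$ and bid $b$ has utility
$$\pi_k\Big(\sum_{s}\sigma_k(s\mid b)\,\mathrm{val}_k(t,s)-P_k(b)\Big),\qquad\pi_k=\Pr[k\text{ is active}]\prod_{k'\ne k}c_{k'}.$$
The factor $\pi_k$ does not depend on $b$, so Lemma 5.1(a) gives IR and BIC conditional on $\mathcal F_\tau$. The history is determined by $\mathcal F_\tau$. The posterior mechanism is thus a mixture of IR and BIC mechanisms, with weights that do not depend on the current bids.

**Revenue.** By Lemma 5.4, with probability at least $1-2\lambda$ the estimate $\nu$ is accurate and the round does not stop. Lemma 5.3 then gives
$$\pi_k\ge1-6\lambda-(n-1)\cdot4\lambda/n\ge1-10\lambda.$$
By Lemma 5.1(d), the revenue $\sum_k\pi_k\mathbb E[P_k]$ is at least $\mathrm{OPT}_{\lambda^2}(D)-O(n\lambda)$. The remaining event costs $O(n\lambda)$, because revenue is always at least $-3n$ and the benchmark is at most $n$. ∎

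## A Analysis: Lower Bound

### A.1 Proof of Lemma 4.1

Let $p(t)$ be bidder 1's interim payment, and put
$$y_1=2\big(qx_1^0+(1-q)x_1^8\big),\qquad y_2=qx_2^0+(1-q)x_2^8.$$
Her interim utility is $U(t)=t\cdot y(t)-p(t)\ge0$. BIC says that
$$U(t')\ge U(t)+(t'-t)\cdot y(t)\qquad\text{for all }t,t'\in Q.\tag{1}$$
So $U$ is convex and Lipschitz. Its increment along a horizontal segment is the integral of $y_1$, and along a vertical segment it is the integral of $y_2$.

**Step 1: Balance.** The function $\partial_2\varphi$ vanishes on the vertical sides of $Q$, and $\partial_1\varphi$ vanishes on the horizontal sides. Integration by parts gives
$$\int_Qy_1\,\partial_2\varphi=-\int_QU\,\partial_1\partial_2\varphi=\int_Qy_2\,\partial_1\varphi.$$
This says that the rule is $q$-balanced.

**Step 2: Removing bidder 2.** Define
$$e=2(1-q)x_1^8,\qquad f=(1+\theta+e-y_1)+(1-y_2).$$
Both summands of $f$ are nonnegative, since the first equals $2q(1-x_1^0)$. Hence, for $0\le w\le w_1,w_2\le2$,
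$$w_1y_1+w_2y_2\le w_1+w_2+2\theta+2e-wf.\tag{2}$$
By IR, bidder 2's expected payment is at most $8(1-q)-4\,\mathbb E[e(t)]$. Setting $\Pi=p-4e-3\cdot\mathbf 1_B$, we get
$$\mathrm{Rev}(\mathcal M;D^q)-\mathrm{Rev}(\mathcal M^\circ;D^q)\le\mathbb E[\Pi(t)].$$

**Step 3: The corners.** We use a flow of incentive constraints in the style of [CDW16]. Within this proof, write $a=(1,1)$, $b=(1,2)$, $c=(2,1)$, and $d=(2,2)$. By (1), the following slacks are nonnegative:
$$\begin{aligned}s_1&=U(b)-U(a)-y_2(a),&s_2&=U(c)-U(a)-y_1(a),\\ s_3&=U(d)-U(b)-y_1(b),&s_4&=U(d)-U(c)-y_2(c).\end{aligned}$$
Substituting $p=t\cdot y-U$ verifies the identity
$$\begin{aligned}p(a)+p(b)+p(c)+p(d)={}&\big(\tfrac12y_1+2y_2\big)(b)+\big(2y_1+\tfrac12y_2\big)(c)+(2y_1+2y_2)(d)\\&-\tfrac12(y_1+y_2)(a)-4U(a)-\tfrac32(s_1+s_2)-\tfrac12(s_3+s_4).\end{aligned}$$
Let $Z=f(b)+y_1(a)+y_2(a)+U(a)+s_1+s_2\ge0$. Applying (2) at $b$, $c$, and $d$ gives
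$$\Pi(a)+\Pi(b)+\Pi(c)+\Pi(d)\le6\theta-Z/2.\tag{3}$$
The definition of $Z$ also gives $U(a),U(b),U(c)\le Z$ and $y_1(b)\ge1-Z$.

**Step 4: Types in $B$.** Inequality (1) at $b$, together with $y_2(b)\le1$, gives $U(t)\ge t_1+t_2-3-Z$. By (2),
$$\Pi(t)\le2\theta+Z-2e(t)-f(t)\qquad\text{for }t\in B.\tag{4}$$

**Step 5: Types outside $B$.** Here IR gives $\Pi\le2(y_1+y_2)$. By convexity, $0\le U\le Z$ on the triangle with vertices $a,b,c$. So $y_1$ integrates to at most $Z$ along each horizontal segment of the triangle, and so does $y_2$ along each vertical segment. Thus
$$\int_{Q\setminus B}(y_1+y_2)\le2Z.\tag{5}$$
For $t$ on the bottom side of $Q$, (1) gives $Z\ge U(b)\ge y_2(t)-y_1(t)$. Hence $y_1+y_2$ integrates to at most $3Z$ along that side. The same holds on the left side, using $c$ in place of $b$.

**Step 6: Putting the steps together.** By Steps 4 and 5, the average of $\Pi$ along each side of $Q$ is at most $2\theta+6Z$. Since $q,1-q\ge1/3$,
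$$\int_B(2e+f)+\int_{Q\setminus B}(y_1+y_2)\ge\tfrac13\|x-x^\circ\|.$$
Combining this with (4) and (5) gives $\int_Q\Pi\le2\theta+7Z-\frac13\|x-x^\circ\|$.

The type $t$ is a uniform corner with probability $(1-\gamma)^2$, and uniform on $Q$ with probability $\gamma^2$. Otherwise it is uniform on a random side. Using (3),
$$\mathbb E[\Pi]\le2\theta+\Big(14\gamma-\frac{(1-\gamma)^2}8\Big)Z-\frac{\gamma^2}3\|x-x^\circ\|.$$
The coefficient of $Z$ is negative for $\gamma=1/200$. ∎

### A.2 Proof of Lemma 4.2

Since $|\partial_1\varphi|,|\partial_2\varphi|\le1/4$, every $g=(g^\omega_\ell)$ satisfies
$$|\mathrm{Curl}(g^0)|+|\mathrm{Curl}(g^8)|\le\|g\|/2.\tag{6}$$
For the reference rule,
$$\mathrm{Curl}\big((x^\circ)^0\big)-\mathrm{Curl}\big((x^\circ)^8\big)=2\int_B\partial_2\varphi=-2\int_0^1u^2(1-u)^2\,du=-\frac1{15}.$$
Let $x$ and $x'$ be the allocation probabilities of $\mathcal A$ and $\mathcal A'$. By (6) and $\delta\le1/15$, we have $|\mathrm{Curl}(x^0)-\mathrm{Curl}(x^8)|\ge1/30$. The two balance equations give
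$$(q'-q)\big(\mathrm{Curl}(x^0)-\mathrm{Curl}(x^8)\big)=q'\,\mathrm{Curl}\big((x-x')^0\big)+(1-q')\,\mathrm{Curl}\big((x-x')^8\big).$$
Applying (6) again yields $\|x-x'\|\ge|q-q'|/15$.

Put $z=|x-x^\circ|$ and $z'=|x'-x^\circ|$, coordinatewise. Since $x^\circ$ takes values in $\{0,1\}$, these are the probabilities of disagreeing with $x^\circ$, and $|x-x'|=|z-z'|$. By Cauchy–Schwarz,
$$\frac{(q-q')^2}{225}\le\big\|(\sqrt z-\sqrt{z'})^2\big\|\cdot\big\|(\sqrt z+\sqrt{z'})^2\big\|\le4\delta\,\big\|(\sqrt z-\sqrt{z'})^2\big\|.$$

If an event has probabilities $u$ and $u'$ under two distributions, their KL divergence is at least $(\sqrt u-\sqrt{u'})^2$. Apply this to the disagreement event for each item, and average over the two items. For each $\omega$, the law of the bids dominates $\gamma^2/3$ times Lebesgue measure on $Q$. So the expected divergence is at least $(\gamma^2/6)\|(\sqrt z-\sqrt{z'})^2\|$, which proves the lemma. ∎

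### A.3 Proof of Lemma 4.3

Write $\mathbb P_q$ and $\mathbb E_q$ for the process under $D^q$. The *record* consists of the seller's internal randomness and all samples and bids so far. The history is a function of the record.

**Step 1: Comparing priors.** Suppose that bidder 2's value for item 1 appears in the record $i$ times as $0$ and $j$ times as $8$. Then $\mathbb P_q$ has density $(2q)^i(2-2q)^j$ with respect to $\mathbb P_{1/2}$ at that record. So the laws of the history have the same null sets for all $q$.

We may take the posterior under $\mathbb P_q$ to be the posterior under $\mathbb P_{1/2}$, reweighted by this density. This makes the posterior allocation rule $\mathcal A_\tau^{q,h}$ of round $\tau$ jointly measurable in $q$, the history $h$, and the bids. The same construction works for the vector $\mathbf q$ in Theorem 4.4.

**Step 2: The total divergence.** Fix $q$ with $\mathbb E_q[N]<\infty$, since otherwise there is nothing to prove. Let $\mathrm{kl}(q,q')$ be the divergence between the corresponding Bernoulli distributions. It is at most $(q-q')^2/(q'(1-q'))\le5(q-q')^2$.

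By Wald's identity, the divergence between the complete records under $q$ and $q'$ is $(T+\mathbb E_q[N])\,\mathrm{kl}(q,q')$. By data processing, this bounds the divergence between the complete histories.

Expand the latter by the chain rule. The bids of each round are independent of the past and contribute exactly $\mathrm{kl}(q,q')$. Messages contribute nonnegative terms. The allocation of round $\tau$ contributes the expectation over $h$ of
$$\mathrm{Leak}_\tau(q,q',h)=\mathbb E_{b\sim D^q}\Big[\mathrm{KL}\big(\mathcal A^{q,h}_\tau(b)\,\big\|\,\mathcal A_\tau^{q',h}(b)\big)\Big].$$
The bid terms cancel, leaving
$$\sum_\tau\mathbb E_q[\mathrm{Leak}_\tau(q,q',h)]\le5\,\mathbb E_q[N]\,(q-q')^2.\tag{7}$$

**Step 3: Nearby priors are also pinned.** Let $G_\tau(h)$ be the set of $q\in[1/2,1/2+\rho]$ for which $\mathcal A_\tau^{q,h}$ is $(q,\delta)$-pinned. By the Lebesgue density theorem, for each $h$, almost every point of $G_\tau(h)$ is a density point of that set.

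Apply Fubini's theorem to Lebesgue measure and $\mathbb P_{1/2}$, and use Step 1. For almost every $q$, the following then holds $\mathbb P_q$-almost surely in every round: if $q\in G_\tau(h)$, then $q$ is a density point of $G_\tau(h)$.

Fix such a $q$ in the interior of the interval. Divide (7) by $(q-q')^2$, and average over $q'\in[q-u,q+u]$ for small $u>0$. Lemma 4.2 gives
$$5\,\mathbb E_q[N]\ge\frac{\gamma^2}{5400\,\delta}\sum_\tau\mathbb E_q\left[\mathbf 1\{q\in G_\tau(h)\}\cdot\frac{|G_\tau(h)\cap[q-u,q+u]|}{2u}\right].$$
As $u\to0$, bounded convergence shows that the sum tends to the expected number of pinned rounds. ∎

## B Analysis: Upper Bound

### B.1 Proof of Lemma 5.1

Put $\delta=\lambda^2/\ln(K^m+1)$. Since $\ln(K^m+1)\le2m\sqrt K$, the choice of $K$ gives $m/K\le\lambda^2$ and $2m/(K\delta)\le\lambda/n$. Rounding a type changes each of its values by at most $m/K$.

**Step 1: A base mechanism.** Consider the mechanisms on $\times_k\mathcal S_k$ that are $5\lambda^2$-BIC and $5\lambda^2$-IR for $\nu$ and have interim payments in $[-2,1]$. The null mechanism is one of them. Choose one whose revenue is within $\lambda$ of the supremum. Call its allocation rule $\hat{\mathcal A}$ and its interim payments $\hat p_k$.

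We claim that its revenue is at least $\mathrm{OPT}_{\lambda^2}(D)-O(\lambda)$ when $\nu$ is accurate. Take any IR, $\lambda^2$-BIC mechanism for $D$. A bidder's interim payments are at most $1$, and any two differ by at most $2$. If their supremum is negative, raise them all until it is zero. We may thus assume that they lie in $[-2,1]$ and are charged regardless of the other bids.

Now replace each reported grid point $s_k$ by a draw from $D_k$ conditioned on $[t_k]=s_k$, and run this mechanism. The result is $3\lambda^2$-BIC and $\lambda^2$-IR for the rounded prior, with the same revenue. Almost surely, the support of $\nu$ lies in that of the rounded prior. Switching to $\nu$ changes each interim value by at most $nd\zeta=\lambda^2$, and changes the revenue by at most $3\lambda^2$. This proves the claim.

**Step 2: The menu.** Fix $k$ and drop it from the notation. Let $w(t,s)=\mathrm{val}(t,s)-(1-\lambda)\hat p(s)$. For $\alpha\in\mathbb R_{\ge0}^{\mathcal S}$, let
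$$U_\alpha(t)=\delta\ln\Big(1+\sum_se^{(w(t,s)-\alpha_s)/\delta}\Big)\ge0.$$
Choose $\alpha\ge0$ to minimize $\sum_s\nu(s)(U_\alpha(s)+\alpha_s)$. A minimizer exists because this function is continuous and coercive. Write $U=U_\alpha$, and define
$$\sigma(s\mid t)=e^{(w(t,s)-\alpha_s-U(t))/\delta},\quad\sigma(\perp\mid t)=e^{-U(t)/\delta},\quad P(t)=\sum_s\sigma(s\mid t)\mathrm{val}(t,s)-U(t).$$

The objective's derivative in $\alpha_s$ is $\nu(s)-\mathrm{dem}(s)$. Optimality therefore gives (b), and also
$$\sum_s\nu(s)\alpha_s=\sum_s\mathrm{dem}(s)\alpha_s.\tag{8}$$

Let $H$ denote entropy. By the Gibbs variational formula, $U(t)$ is the maximum of $\sum_s\pi(s)(w(t,s)-\alpha_s)+\delta H(\pi)$ over distributions $\pi$ on $\mathcal S\cup\{\perp\}$. The maximizer is $\sigma(\cdot\mid t)$. Hence
$$P(b)=\sum_s\sigma(s\mid b)\big((1-\lambda)\hat p(s)+\alpha_s\big)-\delta H(\sigma(\cdot\mid b)).\tag{9}$$
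The utility of type $t$ for bid $b$ is thus the variational objective at $\pi=\sigma(\cdot\mid b)$. This proves (a).

The definition of $P$ gives $P\le1$. Since $\delta H\le\lambda^2$, equation (9) gives $P\ge-3$. Rounding $t$ changes $w(t,s)$ and $U(t)$ by at most $m/K$ each, which gives (c).

**Step 3: Revenue.** For $z\in\mathcal S$, let $u(z)=\mathrm{val}(z,z)-\hat p(z)$. The base mechanism satisfies $u(z)+5\lambda^2\ge0$ and $w(z,s)\le u(z)+5\lambda^2+\lambda\hat p(s)$. The variational formula therefore gives
$$u(z)+\lambda\hat p(z)-\alpha_z\ \le\ U(z)\ \le\ u(z)+6\lambda^2+\sum_s\sigma(s\mid z)\big(\lambda\hat p(s)-\alpha_s\big).$$
Average over $z\sim\nu$ and use (8) to obtain $\sum_s\mathrm{dem}(s)\hat p(s)\ge\mathbb E_\nu[\hat p]-6\lambda$. By (9), $\mathbb E_\nu[P]\ge\mathbb E_\nu[\hat p]-8\lambda$.

Finally, (c) and the definition of $P$ give $|P(t)-P([t])|\le\lambda/n+2m/K$. So for accurate $\nu$, the expectations of $P$ under $D_k$ and $\nu_k$ differ by $O(\lambda)$. Summing over bidders and using Step 1 proves (d). ∎

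### B.2 Proof of Lemma 5.2

Mirror is a version of Huber's staged factory [Hub16], driven by coins with given odds as in [Hub17]. We pair it with its reflection. This makes the required identity hold for every $r$, even after truncation.

**The tests.** Let $L=\lceil3/\kappa\rceil\le4/\kappa$, so that $e^{-\kappa L}\le1/8$. Put $L_0=1$ and $L_i=2^iL$ for $i\ge1$. Both tests run a walk that starts at height $1$, and both succeed when it reaches $0$. Stage $i$ begins at the first visit to $L_i$ and ends at $0$ or $L_{i+1}$.

During stage $i$, each tail is ignored independently with probability $1-e^{-\kappa(1-2^{-i})}$. The coins that are not ignored have odds $r_i=re^{\kappa(1-2^{-i})}$, and each moves the walk by one.

- In Accept, heads move up and tails move down.
- In Mirror, heads move down and tails move up. At the start of each stage $i\ge1$, Mirror continues with probability $e^{-\kappa L}$, and otherwise fails.

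A test also fails if it has not succeeded after reading $R$ coins.

**The identity.** For $r=0$, Mirror never succeeds. Let $r>0$, and fix a successful trajectory of at most $R$ reads, including the positions of its ignored coins. Suppose that it ends in stage $I$. The ratio of its probability under Mirror to its probability under Accept is
$$e^{-\kappa LI}\,r_I^{L_I}\prod_{i<I}r_i^{L_i-L_{i+1}}=e^{-\kappa LI}\,r\prod_{i=1}^I\Big(\frac{r_i}{r_{i-1}}\Big)^{L_i}=r.$$
Summing over trajectories gives $\mathrm{mir}(r)=r\cdot\mathrm{acc}(r)$.

**The cost.** Suppose that $r\le e^{-\kappa}$, and remove the cap $R$. Then $r_i\le r^{2^{-i}}$, so $1-r_i\ge2^{-i}(1-r)$. The drift per move in stage $i$ has magnitude
$$\frac{1-r_i}{1+r_i}\ge2^{-i-1}(1-r)\ge2^{-i-2}\kappa.$$
We bound the expected length of each stage by Wald's identity.

Accept drifts down, so stage $i$, if reached, takes at most $2^{i+2}L_i/\kappa$ moves in expectation. Stage 1 is reached with probability at most $1/(2L)$. For $i\ge1$, stage $i$ leads to stage $i+1$ with probability at most $r_i^{L_i}\le1/8$. The expected number of moves is at most
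$$\frac4\kappa+\sum_{i\ge1}\frac{8^{-(i-1)}}{2L}\cdot\frac{4^{i+1}L}\kappa=\frac{20}\kappa.$$

Mirror drifts up. By the gambler's ruin formula, it reaches $L_1$ with probability $(1-r)/(1-r^{2L})\le2(1-r)$. So stage 0 takes at most $8L$ moves in expectation. Stage $i\ge1$ is run with probability at most $2(1-r)8^{-i}$, and then takes at most $4^{i+1}L/(1-r)$ moves in expectation. The total is at most $16L\le64/\kappa$.

Each move reads at most $e^\kappa<2$ coins in expectation, which gives the bound $128/\kappa$. Accept can fail only because of the cap. By Markov's inequality, this has probability at most $128/(\kappa R)\le\kappa/n$. ∎

### B.3 Proof of Lemma 5.3

Drop the indices $k,j$. Write $\mathrm{acc}_z=\mathrm{acc}(r_z)$ on the support of $\nu$, and $\mathrm{acc}_z=0$ elsewhere.

The report is not examined before it is kept. So neither reaching an iteration nor keeping the report depends on it. Let $z^*\sim\mu$ and $\nu(z)>0$. An iteration that is reached returns $z$ with flag True with probability
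$$\frac{\mu(z)\,\mathrm{acc}_z+\Gamma\nu(z)\,(1-\mathrm{mir}(r_z))}{1+\Gamma}=\frac{\Gamma}{1+\Gamma}\,\nu(z),$$
by Lemma 5.2. If $\nu(z)=0$, this probability is zero. Summing over iterations proves the stated identity.

Now suppose that $\nu$ is accurate. A kept report is flagged False with probability
$$\beta:=\sum_z\mu(z)(1-\mathrm{acc}_z)\le\zeta+\kappa/n\le2\kappa/n.$$
All $J$ iterations pass without returning with probability at most $(2/3)^J\le\kappa/n$. This gives the bound on the flag.

An iteration returns in Step 2 with probability
$$\frac{\Gamma-\sum_z\mu(z)\mathrm{acc}_z}{1+\Gamma}=\frac{\Gamma-1+\beta}{1+\Gamma}.$$
There are at most $1+\Gamma$ iterations in expectation. So the report fails to be kept with probability at most $\Gamma-1+\beta+\kappa/n\le6\kappa$. ∎

### B.4 Proof of Lemma 5.4

Extend each stack by infinitely many independent coins of the same odds, and run all rounds without stopping. This process agrees with the real one until the real one stops.

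Fix a stack $(k,j,z)$, and put $\phi=\mu_{kj}(z)+\Gamma\nu_{kj}(z)\ge\chi$. In one round, the expected number of Accept tests on this stack is at most $\mu_{kj}(z)$. The expected number of Mirror tests is at most $\Gamma\nu_{kj}(z)$. By Lemma 5.2, the round reads at most $128\phi/\kappa$ of its coins in expectation. It never reads more than $W$.

These counts are independent across rounds. Their total $Y$ has mean at most $N_1\phi/12$ and variance at most $WN_1\phi/12$. The original height $X$ of the stack is binomial, with mean $N_1\phi/(1+\Gamma)\ge N_1\phi/3$ and variance at most $N_1\phi$. By Chebyshev's inequality,
$$\Pr[X<N_1\phi/4]+\Pr[Y>N_1\phi/6]\le\frac{144+12W}{N_1\phi}\le\frac{156\,W}{N_1\chi}\le\frac\lambda{ndA}.$$
Outside these events, at least $N_1\phi/12\ge W$ original coins remain unread throughout. A union bound over the at most $ndA$ stacks completes the proof. ∎
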